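\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dmax}{d_{\max}}
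\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{The Communication Cost of Unknown Sparsity for\\
Cross-Covariance Estimation in the Vertical-Split Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two agents hold $d_1$ and $d_2$ coordinates of the same $\sigma$-sub-Gaussian samples, and a server must estimate their cross-covariance $C_{21}$ to expected Frobenius error $\eps$. Tan and Han showed that, at high accuracy, about $\sigma^4s\log(d_1d_2)/\eps^2$ bits per feature suffice when $C_{21}$ is known to be $s$-sparse. They asked whether this rate can be attained without knowing $s$. We show that in general it cannot, even if the server may read the two messages bit by bit and stop when it chooses.

Let $\dmax=d_1\vee d_2$ and $\eps^2\le c\sigma^4/\dmax$. If the error guarantee must hold for all $S$-sparse matrices, then the optimal expected number of bits per feature on $s$-sparse matrices, $s\le S$, is
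\[
\frac{\sigma^4}{\eps^2}\Big(s\log\frac{ed_1d_2}{s}+\min\Big\{S,\ (S\dmax)^{1/3},\ \sqrt{d_1d_2}\Big\}\Big),
\]
up to constants in the first term and two logarithmic factors in the second. For $d_1=d_2=d$ and $s=1$, having no bound on the sparsity raises the total communication from $d$ to $d^2$, in units of $\sigma^4/\eps^2$ and up to logarithms. In the same range of $\eps$, the second term is also the communication complexity of testing $C_{21}=0$ from simultaneous messages, up to one logarithm. The lower bound holds for every sample size. Its proof reduces an arbitrary encoder to a noisy linear sketch and then uses both agents' constraints at once.
\end{abstract}

\section{Introduction}

A distributed estimation scheme has to decide how much to communicate. For a prescribed accuracy, the right amount depends on how complex the unknown parameter is, and this is seldom known beforehand. In the horizontal split, where machines hold different samples, each machine can learn something about this complexity from its own data. The resulting cost of adaptation has been studied for nonparametric function estimation \cite{SvZ,CW}.

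In the \emph{vertical} split, two agents hold different features of the same samples, and the target is the cross-covariance $C_{21}\in\R^{d_2\times d_1}$. Rahmani, Yassaee and Aref \cite{RYA} showed that, for small $\eps$, Frobenius error $\eps$ costs Agent~$k$ about $\sigma^4d_kd_1d_2/\eps^2$ bits. Tan and Han \cite{TH} showed that the factor $d_1d_2$ drops to $s$, up to logarithms, if $C_{21}$ has at most $s\le d_1\wedge d_2$ non-zero entries. Their scheme takes $s$ as an input. Their first open problem \cite[Section~7]{TH} asks whether the same rate is possible when $s$ is unknown.

The difficulty is that neither agent can see the sparsity, since the marginal laws may be the same for all $C_{21}$. Only the server can find out that it has heard enough. We therefore let it read the two messages at its own pace and stop at any time, and we charge only for the bits it reads. A scheme must have error at most $\eps$ whenever $C_{21}$ is $S$-sparse, where $S=d_1d_2$ expresses complete ignorance. \emph{How many bits must it read when $C_{21}$ is in fact much sparser?}

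We answer this question up to logarithmic factors for $\eps^2\lesssim\sigma^4/\dmax$. The table gives the total communication for $d_1=d_2=d$ when $C_{21}$ has at most one non-zero entry, in units of $\sigma^4/\eps^2$ and without logarithms.
\begin{center}
\begin{tabular}{@{}lcccc@{}}
\toprule
Known bound $S$ on the sparsity & $1$ & $\sqrt d$ & $d$ & $d^2$\\
\midrule
Message lengths fixed in advance & $d$ & $d^{3/2}$ & $d^2$ & $d^3$\\
Best adaptive scheme & $d$ & $d^{3/2}$ & $d^{5/3}$ & $d^2$\\
\bottomrule
\end{tabular}
\end{center}
So the rate of \cite{TH} is out of reach by a polynomial factor. On the other hand, early stopping saves a polynomial factor once $S$ is polynomially larger than $\sqrt d$.

The exponent $5/3$ has the following heuristic explanation. Before it stops, the server must rule out $S$ weak entries scattered over $r$ unknown rows. Suppose that each agent describes a fraction $1/r$ of its features, which is just enough to meet one such row. Resolving individual entries then costs $S/r$ bits per feature, while measuring the energy of the row costs $\sqrt{rd}$. The cheaper method is most expensive at $r=(S^2/d)^{1/3}$, where both cost $(Sd)^{1/3}$.

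\subsection{Main Contributions}
Put
\begin{equation}\label{eq:rates}
\Phi(s):=s\log\frac{ed_1d_2}{s},\qquad
\Psi(S):=S\wedge(S\dmax)^{1/3}\wedge\sqrt{d_1d_2}.
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item \textbf{Lower bounds for testing and adaptation} (Theorems~\ref{thm:test} and~\ref{thm:lower}). For $\eps^2\le c_0\sigma^4/\dmax$, a scheme with error $\eps$ on all $S$-sparse matrices reads $\Omega(\sigma^4\Psi(S)/\eps^2)$ bits per feature from one of the agents, in expectation, even when $C_{21}=0$. This holds with shared randomness and any number of samples.

\item \textbf{An adaptive scheme} (Theorem~\ref{thm:upper}). For $\eps\le\sigma^2$, a single scheme has error $\eps$ on all $S$-sparse matrices and, for every $s\le S$, reads an expected
$O\big(\sigma^4[\Phi(s)+\Psi(S)\log(2d_1d_2)\log(2s)]/\eps^2\big)$
bits per feature on $s$-sparse matrices.

\item \textbf{A reduction from encoders to linear sketches} (Proposition~\ref{prop:sketch}). For weakly correlated Gaussian data, an arbitrary $B$-bit message and the other agent's entire dataset can be approximately simulated from $C_{21}K^{1/2}$ observed in Gaussian noise. Here $K$ is a public random matrix with expected trace $O(B)$. Unlike a bound on mutual information, this statement can be applied to mixtures of hypotheses, and to each agent in turn.
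\end{enumerate}

\subsection{Related Work}
\paragraph{Distributed covariance estimation and correlation testing.}
The closest papers are \cite{TH,RYA}, which treat fixed budgets and known structure. Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS} solved the scalar estimation problem. Sahasranand and Tyagi \cite{ST} showed that testing for a correlation of size $\eps$ between a $d$-vector and a scalar takes a message of $\Theta(d/\eps^2)$ bits from the holder of the vector. This is $\Theta(\eps^{-2})$ bits per feature. The data processing inequality of \cite{RYA} gives the same order for our testing problem, whatever the value of $S$. Theorem~\ref{thm:test} is larger by the factor $\Psi(S)$.

\paragraph{Adaptation and certification.}
Adaptation under communication constraints in the horizontal split is the subject of \cite{SvZ,CW}. The principle that certifying an error bound requires solving a testing problem is familiar from confidence sets; see \cite{NvdG} for sparse regression. Carpentier, Eisert, Gross and Nickl \cite{CEGN} alternate estimation and certification to obtain a stopping rule for low-rank matrix recovery, and the outer loop of our scheme follows this pattern. Centralised lower bounds for testing a dense cross-covariance are given in \cite{RISW}.

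\paragraph{Techniques.}
We use F\"ollmer's drift, as presented by Lehec \cite{Lehec}, and Talagrand's transportation inequality \cite{Tal}. Choosing a good conditioning time by the pigeonhole principle is a form of the pinning argument \cite{Mon,RT}. Eldan \cite{Eldan} used this drift to approximate measures by mixtures of shifted Gaussians. Girish, Sinha, Tal and Wu \cite{GSTW} regularise protocols on Gaussian inputs by revealing additional linear measurements. Our scheme uses nested subsampling, as in the streaming algorithm of Indyk and Woodruff \cite{IW}.

\subsection{Paper Organization}
Sections~\ref{sec:form} and~\ref{sec:prelim} give the model and the results that we quote. The theorems are stated in Section~\ref{sec:main}. Section~\ref{sec:lower} contains the main lower bound argument, Section~\ref{sec:protocol} describes the scheme, and Section~\ref{sec:disc} lists what remains open. Appendices~\ref{app:prior}--\ref{app:upper} complete the proofs.

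\section{Problem Formulation}\label{sec:form}

\subsection{Data Model and Sparsity}
Let $Z=(X_1,X_2)\in\R^{d_1}\times\R^{d_2}$ be $\sigma$-sub-Gaussian, meaning that $\E e^{\langle u,Z-\E Z\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$. Its cross-covariance is $C_{21}=\E(X_2-\E X_2)(X_1-\E X_1)^\top$. From $m$ independent copies of $Z$, Agent~$k$ receives the matrix $\bX_k\in\R^{d_k\times m}$ of its own coordinates.

For $1\le s\le d_1d_2$, let $\cP_s$ be the set of $\sigma$-sub-Gaussian laws whose cross-covariance has at most $s$ non-zero entries. The law $P_0:=N(0,\frac{\sigma^2}{2}I)$ belongs to every $\cP_s$.

\subsection{Communication Model and Objective}
\begin{definition}[Stop-feedback scheme]
A scheme specifies a sample size $m$ and may use shared and private randomness. Agent~$k$ encodes $\bX_k$ as a binary string, padded to infinite length. The server reads each string from the left, deciding after every bit which string to read next or whether to stop. It then outputs $\hat C_{21}$. If it has read $N_k$ bits from Agent~$k$, the \emph{cost} under $P$ is the number of bits per feature,
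\[
\mathrm{cost}(P):=\frac{\E_PN_1}{d_1}\vee\frac{\E_PN_2}{d_2}.
\]
The scheme is \emph{$(S,\eps)$-valid} if $\E_P\|\hat C_{21}-C_{21}\|_F\le\eps$ for all $P\in\cP_S$.
\end{definition}

The cross-covariance schemes of \cite{RYA,TH} are the case in which $N_k=B_k$ is constant, and their rates are also expressed through the ratios $B_k/d_k$. For $s\le S$, we study
\[
\fB(s,S,\eps):=\inf_{(S,\eps)\text{-valid schemes}}\ \sup_{P\in\cP_s}\ \mathrm{cost}(P).
\]

\begin{remark}
As in \cite{TH}, the distortion is prescribed. If one prescribes the budget instead, adaptation is easy: the proof of Lemma~\ref{lem:thr} shows that one fixed threshold gives squared error $O(\sigma^4s\log(ed_1d_2)/n)$ for all $s$, from $O(n)$ expected bits per feature with $n\ge\log(ed_1d_2)$. Knowledge of $s$ is needed to choose the message length.
\end{remark}

\subsection{Notation}
Logarithms are natural unless a base is shown. We write $D=d_1d_2$, and $|A|_0$ for the number of non-zero entries of $A$. The letters $c,C$ denote positive universal constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$. The law of $X$ is $\Law(X)$. We write $\TV$ for total variation distance, applied to laws or to the variables that carry them. The letters $G,G'$ denote standard Gaussian matrices of the required size, independent of everything else. An \emph{encoder} is a Markov kernel with a finite output alphabet.

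Let $A\in\R^{q\times p}$ with $\|A\|_\op\le1$. A pair $(X,Y)$ is \emph{$A$-correlated} if $X\in\R^{p\times m}$ is standard Gaussian and, in law,
\begin{equation}\label{eq:corr}
Y=AX+(I-AA^\top)^{1/2}G.
\end{equation}
Then $(Y,X)$ is $A^\top$-correlated, and the columns of the pair are independent $\sqrt2$-sub-Gaussian samples with cross-covariance $A$. If $\|A\|_\op>1$, we let ``$A$-correlated'' mean independent and standard Gaussian. This convention only serves to make all laws below well defined.

\section{Preliminaries}\label{sec:prelim}

\subsection{Concentration Inequalities}
\begin{lemma}[{\cite[Lemma~2.7.7 and Theorem~2.8.1]{Ver}}]\label{lem:bern}
Let $\xi,\zeta$ be centred $2$-sub-Gaussian variables, possibly dependent. Let $N$ be the average of $n$ independent copies of $\xi\zeta-\E\xi\zeta$. Then $\Pp(|N|>y)\le2e^{-cn(y^2\wedge y)}$ for $y>0$. In particular, $\E N^4\lesssim n^{-2}$.
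\end{lemma}

\begin{lemma}[Matrix rounding]\label{lem:round}
For every $F\in\R^{p\times p}$ there is $Z\in\mathbb Z^{p\times p}$ with $\|Z-F\|_F\le p$ and $\|Z-F\|_\op\le C\sqrt p$.
\end{lemma}
\begin{proof}
Round the entries independently and without bias to adjacent integers. The errors are independent, centred and bounded by $1$, so \cite[Theorem~4.4.5]{Ver} gives the second bound with positive probability.
\end{proof}

\subsection{The F\"ollmer Drift and Gaussian Transportation}
\begin{lemma}[{\cite[Proposition~1, Theorem~2 and Section~2.5]{Lehec}}]\label{lem:foll}
Brownian motions below are standard and take values in a Euclidean space.
\begin{enumerate}[label=(\roman*)]
\item If $\beta$ is a Brownian motion in some filtration and $g$ is adapted, then
\[
\KL\Big(\Law\Big(\beta_h+\int_0^hg_v\,dv\Big)\,\Big\|\,N(0,hI)\Big)\le\frac12\,\E\int_0^h\|g_v\|^2dv.
\]
\item Let $W$ be a Brownian motion on $[0,1]$ and let $M$ be the output of an encoder applied to $W_1$. For $v<1$ put $U_v=(1-v)^{-1}\E[W_1-W_v\mid M,W_v]$. In the filtration $\sigma(M,W_{[0,v]})$, the process $U$ is a square-integrable martingale and $W_v-\int_0^vU_{v'}\,dv'$ is a Brownian motion. Moreover, $\int_0^1\E\|U_v\|^2dv=2I(M;W_1)$.
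\end{enumerate}
\end{lemma}
Part (ii) is F\"ollmer's theorem applied conditionally on $M$. No smoothness of the encoder is needed for the martingale property, because $(W_1-W_v)/(1-v)$ is already a martingale in the larger filtration $\sigma(M,W_1,W_{[0,v]})$.

\begin{lemma}[Talagrand \cite{Tal}]\label{lem:tal}
Let $\gamma$ be the standard Gaussian law on a Euclidean space. Every law $\mu$ has a coupling $(X,X^\circ)$ with $\gamma$ such that $\E\|X-X^\circ\|^2\le2\KL(\mu\|\gamma)$.
\end{lemma}

\subsection{Conditional Strong Data Processing Inequality}
The next result is used only in Appendix~\ref{app:known}.
\begin{lemma}[{\cite[Theorems~3.1 and~3.3]{RYA}}]\label{lem:csdpi}
Let $A$ be a function of a random state $\Theta$, with $\|A\|_\op\le1$. Suppose that $(X,Y)$ is $A$-correlated given $\Theta$, and let $M$ be an encoding of $X$. Then $I(M;Y\mid\Theta)\le\|\E A^\top A\|_\op\,I(M;X)$.
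\end{lemma}

\section{Main Results}\label{sec:main}
Throughout, $1\le s\le S\le d_1d_2$ are integers, $\Phi$ and $\Psi$ are as in \eqref{eq:rates}, and $c_0>0$ is a sufficiently small universal constant.

\subsection{Lower Bounds}
\begin{theorem}[Testing Lower Bound]\label{thm:test}
Let $0<\eps^2\le c_0\sigma^4/\dmax$. Suppose that the agents send simultaneous messages of $B_1$ and $B_2$ bits, using any number of samples and shared randomness. Suppose that the server accepts with probability at least $2/3$ under $P_0$, and rejects with probability at least $2/3$ under every Gaussian $P\in\cP_S$ that has the same two marginals as $P_0$ and satisfies $\|C_{21}\|_F\ge\eps$. Then
\[
\frac{B_1}{d_1}\vee\frac{B_2}{d_2}\ \gtrsim\ \frac{\sigma^4}{\eps^2}\,\Psi(S).
\]
If $S^2\le\dmax$, then $\Psi(S)$ can be replaced by $S\log(e\dmax/S^2)$.
\end{theorem}

\begin{theorem}[Adaptation Lower Bound]\label{thm:lower}
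Let $0<\eps^2\le c_0\sigma^4/\dmax$. Every $(S,\eps)$-valid stop-feedback scheme satisfies
\[
\mathrm{cost}(P_0)\gtrsim\frac{\sigma^4}{\eps^2}\,\Psi(S)
\qquad\text{and}\qquad
\sup_{P\in\cP_s}\mathrm{cost}(P)\gtrsim\frac{\sigma^4}{\eps^2}\,\Phi(s).
\]
If $S^2\le\dmax$, then $\Psi(S)$ can be replaced by $S\log(e\dmax/S^2)$.
\end{theorem}

The first bound is the new one. The second is the bound of \cite{TH}, extended in a routine way to variable lengths and to all $s$.

\subsection{Achievability of Bounds}
\begin{theorem}[Achievability]\label{thm:upper}
Let $0<\eps\le\sigma^2$. The following exist and use only private randomness.
\begin{enumerate}[label=(\roman*)]
\item An $(S,\eps)$-valid scheme with $m\lesssim\sigma^4S\log(2D)\log(2S)/\eps^2$ such that, for all $s\le S$,
\[
\sup_{P\in\cP_s}\mathrm{cost}(P)\lesssim\frac{\sigma^4}{\eps^2}\Big(\Phi(s)+\Psi(S)\log(2D)\log(2s)\Big).
\]
\item An $(S,\eps)$-valid scheme of cost $O(\sigma^4\Phi(S)/\eps^2)$ on $\cP_S$.
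\item A test of $C_{21}=0$ against $\|C_{21}\|_F\ge\eps$ within $\cP_S$, with both error probabilities at most $1/3$, from simultaneous messages of $B_k\lesssim\sigma^4d_k\Psi(S)\log(2D)/\eps^2$ bits.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
If $0<\eps^2\le c_0\sigma^4/\dmax$, then
\[
\Phi(s)+\Psi(S)\ \lesssim\ \frac{\eps^2}{\sigma^4}\,\fB(s,S,\eps)\ \lesssim\ \Phi(s)+\Psi(S)\log(2D)\log(2s).
\]
In two ranges the order is exact.
\begin{enumerate}[label=(\roman*)]
\item If $\Phi(s)\ge\Psi(S)\log(2D)\log(2s)$, then $\fB(s,S,\eps)=\Theta(\sigma^4\Phi(s)/\eps^2)$, as if $s$ were known.
\item If $S\le\dmax^{1/2-a}$ for a fixed $a\in(0,\frac12]$, then $\fB(s,S,\eps)=\Theta_a(\sigma^4S\log(e\dmax)/\eps^2)$ for every $s\le S$. Here early stopping gains at most a constant factor.
\end{enumerate}
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:lower} and~\ref{thm:upper}. For (ii), note that $\log(e\dmax/S^2)\ge2a\log(e\dmax)$ and $\Phi(S)\le2S\log(e\dmax)$.
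\end{proof}

\section{Proof of Lower Bounds}\label{sec:lower}

\subsection{Proof Architecture}
By scaling, take $\sigma^2=2$, so that $P_0$ is standard Gaussian. We construct a random sparse cross-covariance under which the messages have almost their null law.
\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Section & Task\\
\midrule
\ref{sec:sketch} & Replace an encoder by a linear sketch of the cross-covariance\\
\ref{sec:poisson} & Compare two random shifts of a Gaussian vector\\
\ref{sec:family} & Remove one part of the signal through each agent's sketch\\
\ref{sec:assembly} & Choose the number of active rows\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Reduction of an Encoder to a Linear Sketch}\label{sec:sketch}
For an encoder $\cE$ on $\R^{p\times m}$ and a matrix $A\in\R^{q\times p}$, let $\Lambda_A(\cE)$ be the law of $(\cE(X),Y)$ for an $A$-correlated pair $(X,Y)$.

\begin{proposition}\label{prop:sketch}
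Let $\cE$ have at most $e^b$ outputs, where $b>0$. There are a random variable $\omega$, encoders $\cE_\omega$ with the same alphabet, Markov kernels $T_\omega$, and positive semidefinite $p\times p$ matrices $K_\omega,\Omega_\omega$ with
\[
\E\tr K_\omega\lesssim b,\qquad \E\tr\Omega_\omega\lesssim p^2+\sqrt{pb},
\]
such that the following hold with $\epsilon_\omega(A):=\tr(A\Omega_\omega A^\top)^{1/2}$.
\begin{enumerate}[label=(\roman*)]
\item For all $A$, \ $\TV\big(\Lambda_{A/\sqrt2}(\cE),\ \E_\omega\Lambda_A(\cE_\omega)\big)\le\E\,\epsilon_\omega(A)$.
\item For almost every $\omega$ and all $A$, \ $\TV\big(\Lambda_A(\cE_\omega),\ T_\omega\Law(AK_\omega^{1/2}+G)\big)\le\epsilon_\omega(A)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $t=\frac12\wedge\sqrt{p/b}$ and $h=t/2$. We will have $\Omega_\omega\succeq I/t$, so both claims are trivial when $\|A\|_\op^2>t$. Assume from now on that $\|A\|_\op^2\le t$. None of the objects in the statement will depend on $A$.

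\smallskip\noindent\emph{Step 1: After conditioning, the message only shifts the mean of $Y$.}
Let $W$ be a Brownian motion in $\R^{p\times m}$, let $M=\cE(W_1)$, and let $U$ be as in Lemma~\ref{lem:foll}(ii). The function $v\mapsto\E\|U_v\|_F^2$ is non-decreasing and has integral at most $2b$. It is therefore at most $8b$ on $[0,\frac34]$. At least $1/t$ multiples of $h$ lie in $[0,\frac12]$, and $h\le\frac14$. By orthogonality of martingale increments, one of these multiples, $\tau$, satisfies
\begin{equation}\label{eq:pin}
\E\|\Delta\|_F^2\le8bt,\qquad\Delta:=U_{\tau+h}-U_\tau.
\end{equation}
Put $u=U_\tau/\sqrt2$ and $X=\sqrt2\,(W_{\tau+1/2}-W_\tau)$. Then $u$ is a function of $(W_\tau,M)$ with $\E\|u\|_F^2\le4b$, and $X$ is standard Gaussian and independent of $W_\tau$. Generate $Y$ from $X$ by \eqref{eq:corr}. The pair $(W_1,Y)$ is $(A/\sqrt2)$-correlated, so
\begin{equation}\label{eq:exact}
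\Law(M,Y)=\Lambda_{A/\sqrt2}(\cE).
\end{equation}
We claim that
\begin{equation}\label{eq:shift}
\TV\big(\Law(Y\mid W_\tau,M),\,N(Au,I)\big)^2\le\tfrac18\,\E\big[\|A\Delta\|_F^2\mid W_\tau,M\big].
\end{equation}
To see this, take an independent Brownian motion $W'$ in $\R^{q\times m}$ and define $Y'$ by
\[
\sqrt h\,Y'=t^{-1/2}A(W_{\tau+h}-W_\tau)+(I-AA^\top/t)^{1/2}W'_h.
\]
Like $Y$, the matrix $Y'$ is standard Gaussian, is jointly Gaussian with $W$, is independent of $W_\tau$, and has cross-covariance $A/\sqrt2$ with $W_1$ in each column. Hence $(W_\tau,M,Y')$ and $(W_\tau,M,Y)$ have the same law. By Lemma~\ref{lem:foll}(ii), conditionally on $(W_\tau,M)$,
\[
\sqrt h\,(Y'-Au)=\beta_h+t^{-1/2}\int_0^hA(U_{\tau+v}-U_\tau)\,dv
\]
for a standard Brownian motion $\beta$. Lemma~\ref{lem:foll}(i) and the martingale property bound the divergence of this variable from $N(0,hI)$ by $\frac{h}{2t}\E[\|A\Delta\|_F^2\mid W_\tau,M]$. Pinsker's inequality gives \eqref{eq:shift}. By continuity in $A$, one null set serves for all $A$.

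\smallskip\noindent\emph{Step 2: A short description of $uu^\top$.}
Let $\delta=\sqrt b/p$ and $F=(uu^\top)^{1/2}$. Let $Z$ be the first integer matrix, in a fixed enumeration, that satisfies Lemma~\ref{lem:round} for $F/\delta$. Then
\begin{equation}\label{eq:dom}
uu^\top=FF^\top\preceq K:=2\delta^2ZZ^\top+C\delta^2p\,I.
\end{equation}
Also $\E\|Z\|_F^2\le2\E\|u\|_F^2/\delta^2+2p^2\le10p^2$, so $\E\tr K\lesssim b$. Comparing the law of $Z$ with the law proportional to $e^{-\|z\|_F^2}$ bounds its entropy:
\[
H(Z)\le\E\|Z\|_F^2+p^2\log\sum_{n\in\mathbb Z}e^{-n^2}\le11p^2.
\]
Set $\omega=(W_\tau,Z)$ and $K_\omega=K$.

\smallskip\noindent\emph{Step 3: Making $\omega$ independent of the input.}
Since $X$ is independent of $W_\tau$,
\[
\E\,\KL\big(\Law(X\mid\omega)\,\|\,\gamma\big)=I(X;Z\mid W_\tau)\le11p^2.
\]
Apply Lemma~\ref{lem:tal} conditionally on $\omega$, using the optimal coupling. On an enlarged space we obtain a standard Gaussian matrix $X^\circ$, independent of $\omega$, with $\E\|X-X^\circ\|_F^2\le22p^2$. Define $\cE_\omega$ as the conditional law of $M$ given $(\omega,X^\circ)$.

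Generate $Y^\circ$ from $X^\circ$ by \eqref{eq:corr}. Then $\Law(M,Y^\circ\mid\omega)=\Lambda_A(\cE_\omega)$. Given $(\omega,M,X,X^\circ)$, the matrices $Y$ and $Y^\circ$ are Gaussian, with means $AX$ and $AX^\circ$ and a common covariance that is at least $I/2$. By Pinsker's inequality,
\begin{equation}\label{eq:transport}
\TV\big(\Law(M,Y\mid\omega),\,\Lambda_A(\cE_\omega)\big)^2\le\tfrac12\,\E\big[\|A(X-X^\circ)\|_F^2\mid\omega\big].
\end{equation}
Define
\[
\Omega_\omega=\E\big[\Delta\Delta^\top+(X-X^\circ)(X-X^\circ)^\top\mid\omega\big]+I/t.
\]
By \eqref{eq:pin}, $\E\tr\Omega_\omega\le8bt+22p^2+p/t\lesssim p^2+\sqrt{pb}$. Averaging over $\omega$, we obtain (i) from \eqref{eq:exact} and \eqref{eq:transport}.

\smallskip\noindent\emph{Step 4: The kernel.}
On input $\Xi\in\R^{q\times p}$, the kernel $T_\omega$ draws $M$ from $\Law(M\mid\omega)$. Together with $\omega$, this determines $u$. By \eqref{eq:dom}, the matrix $V=K_\omega^{-1/2}u$ has operator norm at most $1$. The kernel outputs
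\[
\big(M,\ \Xi V+G'(I_m-V^\top V)^{1/2}\big).
\]
If $\Xi=AK_\omega^{1/2}+G$, the second component has law $N(Au,I)$ given $M$. Conditioning on $(\omega,M)$ is the same as conditioning on $(W_\tau,M)$. Thus (ii) follows from \eqref{eq:shift}, \eqref{eq:transport} and the inequality $\sqrt{x/8}+\sqrt{y/2}\le\sqrt{x+y}$.
\end{proof}

\subsection{A Result on Poisson Shifts}\label{sec:poisson}
\begin{lemma}\label{lem:poisson}
Let $(v_e)$ and $(v'_e)$ be finite families in a Euclidean space. Let $N_e=N_e^+-N_e^-$, where all $N_e^\pm$ are independent Poisson variables of mean $\kappa/2$. Then
\[
\TV\Big(\sum_eN_ev_e+G,\ \sum_eN_ev'_e+G\Big)^2
\le\frac{\kappa^2}4\sum_{e,f}\Big[\cosh\langle v_e,v_f\rangle-2\cosh\langle v_e,v'_f\rangle+\cosh\langle v'_e,v'_f\rangle\Big].
\]
\end{lemma}
\begin{proof}
The two sums are compound Poisson, with jump measures $\lambda=\frac\kappa2\sum_e(\delta_{v_e}+\delta_{-v_e})$ and $\lambda'$ of equal mass. Let $\pi_x$ be the compound Poisson law with jump measure $x\lambda+(1-x)\lambda'$. Differentiating its exponential series gives $\frac{d}{dx}\pi_x=\pi_x*(\lambda-\lambda')$. Convolution with a probability measure contracts the $L^1$ norm, so
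\[
\|(\pi_1-\pi_0)*\gamma\|_1\le\|(\lambda-\lambda')*\gamma\|_1.
\]
The right side is at most the $L^2(\gamma)$ norm of the density of $(\lambda-\lambda')*\gamma$ with respect to $\gamma$. The square of that norm is $\iint e^{\langle v,w\rangle}\,d(\lambda-\lambda')(v)\,d(\lambda-\lambda')(w)$, which equals $\kappa^2$ times the stated sum.
\end{proof}

\subsection{The Hypothesis Family}\label{sec:family}
Fix an integer $1\le r\le d_2$ and reals $\nu,\theta>0$. Put
\[
\kappa=\frac{\nu}{rd_1},\qquad\rho=\frac{\theta}{\sqrt\nu},\qquad\alpha=10^{-4}.
\]
Choose a uniformly random set $\cR\subset[d_2]$ of $r$ rows. For $e\in\cR\times[d_1]$ let $A_e=\rho N_e$, with $N_e$ as in Lemma~\ref{lem:poisson}. All other entries of $A\in\R^{d_2\times d_1}$ are zero. Thus $\E|A|_0\le\nu$ and $\E\|A\|_F^2=\theta^2$.

\begin{proposition}\label{prop:indist}
Let Agent~$k$ use an encoder with at most $e^{b_k}$ outputs, where $b_k>0$. Let $\mathsf M_A$ be the law of the two messages on $A$-correlated data. For the random matrix $A$ above and a universal constant $C_1$,
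\[
\TV(\E\,\mathsf M_{A/2},\mathsf M_0)\le\alpha+C\theta\sum_{k=1}^2\Big(d_k+\sqrt{b_k/d_k}\Big)^{1/2}
+\kappa\Big(C_1\rho^2b_1\,\sinh\frac{C_1\rho^2rb_2}{d_2}\Big)^{1/2}.
\]
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:sketch} to each encoder, with $\omega_1$, $\omega_2$ and $(\cR,A)$ independent. Write $K_k,\Omega_k$ for the resulting matrices, and put
\[
\epsilon_1(A)^2=\tr(A\Omega_1A^\top),\qquad\epsilon_2(A)^2=\tr(A^\top\Omega_2A).
\]
Let $\mathsf Q_A$ be the law of the messages of the two new encoders on $A$-correlated data. It depends on $\omega=(\omega_1,\omega_2)$. Replacing one encoder at a time and using part (i), we get, for each fixed $A$,
\begin{equation}\label{eq:replace}
\TV(\mathsf M_{A/2},\E_\omega\mathsf Q_A)\le\E_\omega[\epsilon_1(A)+\epsilon_2(A)].
\end{equation}
In particular, $\mathsf M_0=\E_\omega\mathsf Q_0$.

\smallskip\noindent\emph{Splitting the signal.}
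Condition on $(\omega,\cR)$. Let $\mathbb H$ be the space of matrices supported on $\cR\times[d_1]$, with standard basis $(E_e)$. Let $K_2^\cR$ be the principal submatrix of $K_2$ on $\cR$. Define operators on $\mathbb H$ by
\[
J_1A=AK_1,\qquad J_2A=K_2^\cR A.
\]
Let $(\lambda_i,z_i)$ and $(\mu_j,y_j)$ be orthonormal eigensystems of $K_1$ and $K_2^\cR$. In the basis $(y_jz_i^\top)$, the operators $J_1$ and $J_2$ are diagonal, with eigenvalues $\lambda_i$ and $\mu_j$.

Let $\Pi$ be the orthogonal projection onto the span of those $y_jz_i^\top$ for which $\lambda_i\le\mu_j$, and put $A'=\Pi A$. We pass from $A$ to $A'$ using the sketch of Agent~2, and from $A'$ to $0$ using that of Agent~1. By part (ii) and data processing,
\begin{align}
\TV(\E\mathsf Q_A,\E\mathsf Q_{A'})&\le\E[\epsilon_2(A)+\epsilon_2(A')]+\TV\big(K_2^{1/2}A+G,\,K_2^{1/2}A'+G\big),\label{eq:hyb2}\\
\TV(\E\mathsf Q_{A'},\mathsf Q_0)&\le\E\,\epsilon_1(A')+\TV\big(A'K_1^{1/2}+G,\,G\big).\label{eq:hyb1}
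\end{align}
All laws here are mixed over $A$. Put $x_1=\rho^2\tr K_1$ and $x_2=\rho^2\tr K_2^\cR$. We show that the last term of each line is at most $\frac\kappa2\sqrt{x_1\sinh x_2}$.

\smallskip\noindent\emph{The sketch of Agent 2.}
Apply Lemma~\ref{lem:poisson} with $v_e=\rho K_2^{1/2}E_e$ and $v'_e=\rho K_2^{1/2}\Pi E_e$. Since $\Pi$ commutes with $J_2$,
\[
\langle v_e,v_f\rangle=\rho^2(J_2)_{ef},\qquad
\langle v_e,v'_f\rangle=\langle v'_e,v'_f\rangle=\rho^2(J_2\Pi)_{ef}.
\]
By convexity, $\cosh a-\cosh a'\le(a-a')\sinh a$. So the sum in the lemma is at most
\begin{equation}\label{eq:sum2}
\rho^2\sum_{e,f}\big(J_2(I-\Pi)\big)_{ef}\,\sinh\big(\rho^2(J_2)_{ef}\big).
\end{equation}
Let $\Sigma$ be obtained by applying $\sinh$ to each entry of $\rho^2K_2^\cR$. The Schur product theorem gives $\Sigma\succeq0$, and superadditivity of $\sinh$ on $[0,\infty)$ gives $\tr\Sigma\le\sinh x_2$. The numbers $\sinh(\rho^2(J_2)_{ef})$ are the entries of the operator $A\mapsto\Sigma A$. Hence \eqref{eq:sum2} is the trace of a product of two operators. In the basis $(y_jz_i^\top)$ it equals
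\[
\rho^2\sum_j y_j^\top\Sigma y_j\sum_{i:\,\lambda_i>\mu_j}\mu_j\ \le\ \rho^2\,\tr\Sigma\,\tr K_1\ \le\ x_1\sinh x_2.
\]

\smallskip\noindent\emph{The sketch of Agent 1.}
Apply Lemma~\ref{lem:poisson} with $v_e=\rho(\Pi E_e)K_1^{1/2}$ and $v'_e=0$. The sum becomes $\sum_{e,f}[\cosh(\rho^2(J_1\Pi)_{ef})-1]$. By the choice of $\Pi$,
\[
\rho^2\|J_1\Pi\|_\op\le x_2,\qquad
\rho^4\|J_1\Pi\|_F^2=\rho^4\sum_{(i,j):\,\lambda_i\le\mu_j}\lambda_i^2\le\rho^4\sum_{i,j}\lambda_i\mu_j=x_1x_2.
\]
For $|a|\le x_2$ we have $\cosh a-1\le a^2\sinh(x_2)/x_2$. So this sum is also at most $x_1\sinh x_2$.

\smallskip\noindent\emph{Averaging.}
Given $(\omega,\cR)$, the matrices $A$ and $A'$ are centred elements of $\mathbb H$ with covariance operators $\kappa\rho^2I$ and $\kappa\rho^2\Pi$. Each $\epsilon_k^2$ is a positive semidefinite quadratic form. Taking full expectations therefore gives
\[
\E\,\epsilon_k(A')^2\le\E\,\epsilon_k(A)^2=\frac{\theta^2}{d_k}\,\E\tr\Omega_k\lesssim\theta^2\Big(d_k+\sqrt{b_k/d_k}\Big).
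\]
Also $\E x_1\lesssim\rho^2b_1$ and $\E x_2\lesssim\rho^2rb_2/d_2$. By Markov's inequality, $x_1\le C_1\rho^2b_1$ and $x_2\le C_1\rho^2rb_2/d_2$ outside an event of probability $\alpha$. On that event we bound $\TV(\E\mathsf Q_A,\mathsf Q_0)$ by $1$. Combining \eqref{eq:replace}--\eqref{eq:hyb1} completes the proof.
\end{proof}

\subsection{Assembly of the Bounds}\label{sec:assembly}
\begin{proof}[Proof of Theorem~\ref{thm:test}]
By symmetry, assume $d_1\ge d_2$. If $S>d_1^{1/2}d_2^{3/2}$, replace $S$ by the integer part of this quantity. This shrinks the alternative and reduces $\Psi(S)$ by at most a factor $2$. We may thus assume $S^2\le d_1d_2^3$. Repeating the test a constant number of times on fresh samples, we may also assume that both error probabilities are at most $\alpha$.

Take $\nu=S/100$ and $\theta=4\eps$, and define
\[
(r,\psi)=\begin{cases}
\big(1,\ S\log(ed_1/S^2)\big),&S^2\le d_1,\\[2pt]
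\big(\lfloor(S^2/d_1)^{1/3}\rfloor,\ (Sd_1)^{1/3}\big),&S^2>d_1.
\end{cases}
\]
In both cases $1\le r\le d_2$ and $\Psi(S)\le\psi\le d_1$. Appendix~\ref{app:prior} shows that
\begin{equation}\label{eq:good}
\Pp\big(|A|_0\le S\ \text{ and }\ \theta/2\le\|A\|_F\le2\big)\ge20\alpha.
\end{equation}
On this event, $(A/2)$-correlated data come from an alternative in the theorem. The acceptance probabilities under $P_0$ and under the mixture therefore differ by at least $18\alpha$. Fix a value of the shared randomness for which this remains true. Then
\begin{equation}\label{eq:gap}
\TV(\E\,\mathsf M_{A/2},\mathsf M_0)\ge18\alpha.
\end{equation}

Suppose that $B_k\le b_k:=c_1\psi d_k/\theta^2$ for both agents, where $c_1\le1$ is a small universal constant. We bound the terms of Proposition~\ref{prop:indist}. Since
\[
\theta^2\big(d_k+\sqrt{b_k/d_k}\big)\le\theta^2d_1+\theta\sqrt{d_1},
\]
the second term is at most $\alpha$ when $c_0$ is small. The square of the third term is
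\[
\frac{\nu^2}{r^3d_1}\,x\sinh x,\qquad\text{where }x=c_2\,\frac{\psi r}{S}\text{ and }c_2=100\,C_1c_1.
\]
Take $c_2\le\frac12$. If $S^2>d_1$, then $\nu^2\le r^3d_1$ and $x\le c_2$, so this expression is at most $c_2$. If $S^2\le d_1$, put $y=d_1/S^2\ge1$. Then $x=c_2\log(ey)$, and the expression is at most
\[
xe^x/y\le c_2\log(ey)\sqrt{e/y}\le2c_2.
\]
For small $c_1$, the third term is therefore at most $\alpha$. The total is at most $3\alpha$, which contradicts \eqref{eq:gap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n=\mathrm{cost}(P_0)$, which we may assume finite. Agent~$k$ sends the first $\lfloor9nd_k\rfloor$ bits of its string. The server accepts if the scheme stops within these prefixes and $\|\hat C_{21}\|_F\le9\eps$. Under $P_0$, three applications of Markov's inequality bound the rejection probability by $1/3$. Under any $P\in\cP_S$ with $\|C_{21}\|_F\ge18\eps$, the acceptance probability is at most $1/9$. After decreasing $c_0$, we may apply Theorem~\ref{thm:test} with $18\eps$ in place of $\eps$. This gives the bounds on $\mathrm{cost}(P_0)$. The bound involving $\Phi(s)$ is proved in Appendix~\ref{app:known}.
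\end{proof}

\section{Achievability Protocol and Proof Sketch}\label{sec:protocol}
By scaling, take $\sigma=1$ and $\eps\le1$. Put $\eta=\eps/600$. The protocol produces estimates for doubling sparsity levels and checks each against a \emph{certificate}. A certificate is a pair of messages, prepared without knowledge of the estimate $H$, from which the server can test whether $\|C_{21}-H\|_F$ is small. Every batch of samples below is fresh, and each constant $C$ is sufficiently large.

\subsubsection*{Step 1: Mean Removal and Rounding}
As in \cite{RYA,TH}, the agents replace each pair of samples by their difference divided by $\sqrt2$. They then round every coordinate independently and without bias to an adjacent integer. Call a rounded sample $(\xi,\zeta)\in\mathbb Z^{d_1}\times\mathbb Z^{d_2}$. It is centred and satisfies $\E\zeta\xi^\top=C_{21}$. By Hoeffding's lemma, applied conditionally on the unrounded sample, it is $2$-sub-Gaussian.

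An integer $z$ is sent by a self-delimiting signed unary code of $|z|+2$ bits. Each transmitted coordinate thus costs at most $3$ bits in expectation. We write $\Gamma_n$ for the average of $\zeta\xi^\top$ over a batch of $n$ samples.

\subsubsection*{Step 2: Thresholding}
For $1\le k\le D$, let $\hat\Gamma_{n,k}$ be obtained by applying $x\mapsto\mathrm{sign}(x)(|x|-\lambda)_+$ to each entry of $\Gamma_n$, where $\lambda=C\sqrt{\log(eD/k)/n}$.

\subsubsection*{Step 3: Rectangle Tests}
Let $J\subset[d_2]$ and $I\subset[d_1]$. The \emph{rectangle test} of $H$ on $J\times I$, with threshold $t$ and $q$ repetitions, uses $q$ pairs $\Gamma_n,\Gamma'_n$ from independent batches of size $n\ge C\sqrt{|I||J|}/t$. It \emph{fires} if more than half of the pairs satisfy
\[
\big\langle(\Gamma_n-H)_{J\times I},\,(\Gamma'_n-H)_{J\times I}\big\rangle>t.
\]

\subsubsection*{Step 4: Certificates}
If $\Psi(S)=\sqrt D$, a certificate consists of the data for one rectangle test on $[d_2]\times[d_1]$, with $t=\eta^2$ and $q=10$. The server rejects $H$ if the test fires.

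Otherwise put $L=\lfloor\frac13\log_2(S^2/\dmax)\rfloor\vee0$. Agent~1 draws sets $[d_1]=I_0\supset I_1\supset\dots\supset I_L$, keeping each element independently with probability $\frac12$ at each level. Agent~2 draws $J_0\supset\dots\supset J_L$ in the same way. The certificate has three parts, and the server accepts $H$ unless one of them rejects it.
\begin{enumerate}[label=(\alph*)]
\item The agents send their sets. The server rejects if $|I_\ell|+|J_\ell|>80\cdot2^{-\ell}\dmax$ for some $\ell$.

\item Let $q=\lceil C\log(2D)\rceil$ and $n_\ell=\lceil C2^{3\ell/2}\sqrt{\dmax}/\eta^2\rceil$. For each $\ell<L$, the agents send the coordinates $I_\ell$ and $J_\ell$ of $2qn_\ell$ samples. The server runs the rectangle test with threshold $t_\ell=4^{-\ell}\eta^2$ on every row and every column of $J_\ell\times I_\ell$, and rejects if one fires. If (a) does not reject, then $n_\ell$ meets the requirement of Step~3.

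\item The agents send the coordinates $I_L$ and $J_L$ of $n_L=\lceil C\Phi(S)/\eta^2\rceil$ samples. These determine $\hat\Gamma_{n_L,S}$ on $J_L\times I_L$. The server rejects if $2^L\|(\hat\Gamma_{n_L,S}-H)_{J_L\times I_L}\|_F>\eta$.
\end{enumerate}

\subsubsection*{Step 5: Server Reconstruction and Stopping}
The strings are divided into stages $j=0,\dots,\lceil\log_2S\rceil$. Put $k_j=2^j\wedge S$. Stage $j$ contains $30$ independent certificates and a separate batch of $n=\lceil C\Phi(k_j)/\eta^2\rceil$ complete samples.

After reading stage $j$, the server forms $H_j=\hat\Gamma_{n,k_j}$ from this batch. It stops and outputs $H_j$ if more than half of the $30(j+1)$ certificates read so far accept $H_j$, or if $j$ is the last stage.

\begin{remark}
The analysis rests on one property of the subsampling: it is unlikely to lose most of the rescaled energy of a matrix unless, at some level, one row or column carries a constant share of that energy (Lemma~\ref{lem:mart}). Part (b) detects such a row or column, at about $\sqrt{2^L\dmax}/\eta^2$ bits per feature. Part (c) measures the energy that survives, at about $2^{-L}S/\eta^2$ bits per feature. The choice of $L$ balances these two costs. The full proof is in Appendix~\ref{app:upper}.
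\end{remark}

\section{Discussion}\label{sec:disc}
For $\eps^2\le c_0\sigma^4/\dmax$, the communication needed under unknown sparsity is, up to logarithms, the sum of two terms: the rate for known sparsity, and the cost $\sigma^4\Psi(S)/\eps^2$ per feature of checking that nothing has been missed. The second term is paid even when the agents' data are independent. The lower bounds apply equally to estimation of the full covariance matrix, which contains $C_{21}$ as a block.

\paragraph{Open problems.}
\emph{Lower accuracy.} The condition on $\eps$ comes from the approximation error in Proposition~\ref{prop:sketch}. Up to a logarithm, it is the condition under which the bounds of \cite{TH} match for $s=1$.

Theorem~\ref{thm:test} needs some restriction on $\eps$. Take $\sigma=1$ and two independent centred samples, and let Agent~$k$ send an unbiased rounding of $\langle X_k,X_k'\rangle/\sqrt{d_k}$. The product of the two numbers has mean $\|C_{21}\|_F^2/\sqrt D$ and bounded variance. Repetition gives a test with $O(1+D/\eps^4)$ bits, which is below the bound of the theorem when $d_1=d_2$, $S=D$ and $1\ll\eps\le\sqrt{d_1}$. We have not determined $\fB$ for $\eps^2>c_0\sigma^4/\dmax$.

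\emph{Logarithmic factors.} Outside the two ranges of Corollary~\ref{cor:main}, our bounds may differ by a factor $\log(2D)\log(2s)$.

\emph{Richer feedback.} The proof uses the fact that neither agent hears the other's message. It does not cover interactive protocols.

\appendix
\section{Verification of Hypothesis Family Properties}\label{app:prior}
We prove \eqref{eq:good}. First, $\kappa\le1/50$. If $S^2\le d_1$, this holds because $\kappa=S/(100d_1)$. Otherwise $r\ge\frac12(S^2/d_1)^{1/3}$, so $\kappa\le\frac1{50}(S/d_1^2)^{1/3}$.

Let $V$ be the number of positions with $N_e^++N_e^-=1$. It is binomial with mean $\mu=\nu e^{-\kappa}\ge0.98\,\nu\ge0.0098$. The Paley--Zygmund inequality gives
\[
\Pp(V\ge\mu/2)\ge\frac{\mu}{4(1+\mu)}\ge24\alpha.
\]
On this event, $\|A\|_F^2\ge\rho^2V\ge\theta^2/4$.

The total $T=\sum_e(N_e^++N_e^-)$ is Poisson with mean $\nu$, and $|A|_0\le T$. Hence
\[
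\Pp(|A|_0>S)\le\frac{\E\,T(T-1)}{S(S+1)}\le\frac{\nu^2}{S^2}=\alpha.
\]
Finally, $\Pp(\|A\|_F>2)\le\theta^2/4\le\alpha$ for small $c_0$. Subtracting the last two probabilities from the first proves \eqref{eq:good}.

\section{The Lower Bound for Known Sparsity}\label{app:known}
We prove the second bound of Theorem~\ref{thm:lower} by the argument of \cite[Section~5]{TH}. For small $\eps$, the packing need not consist of partial permutations. Take $\sigma^2=2$ and let $n=\sup_{P\in\cP_s}\mathrm{cost}(P)$, which we may assume finite. Since $\Psi(S)\ge1$, the first bound of the theorem covers bounded $\Phi(s)$. We may therefore assume that $\Phi(s)$ exceeds a large constant.

Take $s$ disjoint groups of $g=\lfloor D/s\rfloor$ positions, and place one entry $\pm s^{-1/2}$ in each group. Such matrices are words of length $s$ over an alphabet of size $2g$. The Gilbert--Varshamov bound with relative distance $\frac14$ gives a family $(F_v)_{v\in\mathcal V}$ with
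\[
\|F_v\|_F=1,\qquad\|F_v-F_{v'}\|_F^2\ge\tfrac12\quad(v\ne v'),\qquad\log|\mathcal V|\gtrsim s\log(2g)\gtrsim\Phi(s).
\]
Let $V$ be uniform on $\mathcal V$, and let $O_1,O_2$ be independent uniform signed permutation matrices. Put $\Theta=(V,O_1,O_2)$ and $A=\delta O_2F_VO_1$, where $\delta=30\eps\le1$. Then $A$ is $s$-sparse, $\|A\|_\op\le1$, and $\E A^\top A=\delta^2I/d_1$.

Run the scheme on $A$-correlated data, and let $M_k$ be the first $\lfloor9nd_k\rfloor$ bits of string $k$. With probability at least $2/3$, the server stops within these prefixes and has error at most $9\eps<\delta/(2\sqrt2)$. Its output and $(O_1,O_2)$ then determine $V$.

Each of $M_1$ and $\bX_2$ is independent of $\Theta$. Conditionally on the shared randomness, Lemma~\ref{lem:csdpi} therefore gives
\[
I(\Theta;M_1,M_2)\le I(\Theta;M_1\mid\bX_2)\le I(M_1;\bX_2\mid\Theta)\le9n\delta^2.
\]
Fano's inequality yields $9n\delta^2\ge\frac23\log|\mathcal V|-\log2\gtrsim\Phi(s)$, as required.

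\section{Proof of Achievability Theorem}\label{app:upper}
\subsection{Thresholding and Rectangle Tests}
\begin{lemma}\label{lem:thr}
If $|C_{21}|_0\le k$ and $n\ge\log(eD/k)$, then $\E\|\hat\Gamma_{n,k}-C_{21}\|_F^2\lesssim\Phi(k)/n$.
\end{lemma}
\begin{proof}
This is the standard analysis of soft thresholding. Let $N=\Gamma_n-C_{21}$. A non-zero entry has error at most $|N_e|+\lambda$, so these entries contribute $O(k/n+k\lambda^2)$. A zero entry has error at most $|N_e|\mathbf 1\{|N_e|>\lambda\}$. By Lemma~\ref{lem:bern}, $\Pp(|N_e|>\lambda)\le(k/D)^2$ and $\E N_e^4\lesssim n^{-2}$. By Cauchy--Schwarz, the zero entries contribute $O(k/n)$ in total.
\end{proof}

\begin{lemma}\label{lem:rect}
Fix $H$ and let $a=\|(C_{21}-H)_{J\times I}\|_F^2$. If $a\le t/2$, the rectangle test fires with probability at most $e^{-q/4}$. For every $a>0$, it fails to fire with probability at most $2t/a$.
\end{lemma}
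\begin{proof}
Let $\Sigma$ be the covariance matrix of $\zeta_J\xi_I^\top$, regarded as a vector. It is dominated by the second moment matrix. With $(\xi',\zeta')$ an independent copy, it follows that
\[
\|\Sigma\|_F^2\le\E\big[\langle\xi_I,\xi'_I\rangle^2\langle\zeta_J,\zeta'_J\rangle^2\big]
\le\big(\E\langle\xi_I,\xi'_I\rangle^4\,\E\langle\zeta_J,\zeta'_J\rangle^4\big)^{1/2}\lesssim|I||J|.
\]
The last step uses $\E\langle\xi_I,\xi'_I\rangle^4\lesssim\E\|\xi_I\|^4\lesssim|I|^2$. Hence $v:=\|\Sigma\|_F/n\le t/100$.

Each of the $q$ inner products has mean $a$ and variance at most $2va+v^2$. If $a\le t/2$, Chebyshev's inequality shows that it exceeds $t$ with probability at most $1/10$. Hoeffding's inequality then gives the first claim. If $a\ge2t$, it is at most $t$ with probability at most $4(2va+v^2)/a^2\le t/a$. Markov's inequality for the number of such pairs gives the second claim, which is trivial for $a<2t$.
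\end{proof}

\subsection{Subsampling Rows and Columns}
Let $w$ be a non-negative $d_2\times d_1$ matrix. For the nested sets of Step~4, put
\[
w^{(\ell)}_{ji}=4^\ell w_{ji}\mathbf 1\{j\in J_\ell,\,i\in I_\ell\}.
\]
Let $T_\ell$ be the sum of all entries of $w^{(\ell)}$, and let $R_\ell$ be its largest row or column sum.

\begin{lemma}\label{lem:mart}
The sequence $(T_\ell)$ is a non-negative martingale. If $T_0>0$, then for every $\delta>0$,
\[
\Pp\big(R_\ell\le\delta\text{ for all }\ell<L,\ \text{ and }\ T_L<T_0/2\big)\le32\,\delta/T_0.
\]
\end{lemma}
\begin{proof}
One step multiplies $w^{(\ell)}_{ji}$ by $(1+\chi_j)(1+\chi'_i)$, where the $\chi_j$ and $\chi'_i$ are independent uniform signs. This proves the martingale property. Let $Q_\ell$ be the sum of the squares of all row sums and column sums of $w^{(\ell)}$. Conditionally on level $\ell$, expanding in the signs gives
\[
\Var(T_{\ell+1})=Q_\ell+\|w^{(\ell)}\|_F^2,\qquad
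\E\,Q_{\ell+1}=2Q_\ell+4\|w^{(\ell)}\|_F^2.
\]
Hence $T_\ell^2-Q_\ell$ is a supermartingale.

We may assume $L\ge1$ and $R_0\le\delta$, since otherwise the event is empty. Let $\tau$ be the first $\ell<L$ with $R_\ell>\delta$, or $L$ if there is none. Since $R_{\ell+1}\le4R_\ell$, we have $R_\tau\le4\delta$, and so $Q_\tau\le2R_\tau T_\tau\le8\delta T_\tau$. Optional stopping gives $\E T_\tau=T_0$ and $\Var(T_\tau)\le\E Q_\tau\le8\delta T_0$. The event in the lemma implies $T_\tau<T_0/2$, so Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Analysis of a Certificate}
\begin{lemma}\label{lem:cert}
Let $P\in\cP_S$. A certificate uses $O(S\log(2D)/\eta^2)$ samples and an expected $O(d_k\Psi(S)\log(2D)/\eta^2)$ bits from Agent~$k$. For a fixed matrix $H$ and $x=\|C_{21}-H\|_F/\eta$,
\[
\Pp(\text{reject }H)\le\tfrac1{10}+4x^2,\qquad\Pp(\text{accept }H)\le35/x.
\]
\end{lemma}
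\begin{proof}
If $\Psi(S)=\sqrt D$, all claims follow from Lemma~\ref{lem:rect} and $\sqrt D\le S$. Suppose now that $\Psi(S)=S\wedge(S\dmax)^{1/3}<\sqrt D$.

\smallskip\noindent\emph{Cost.}
Part (a) takes at most $2d_k$ expected bits, one for each coin toss. Part (b) is present only if $L\ge1$. In that case $\Psi(S)=(S\dmax)^{1/3}$, and its expected length is at most
\[
6qd_k\sum_{\ell<L}2^{-\ell}n_\ell\lesssim qd_k\sqrt{2^L\dmax}\,/\eta^2\le qd_k\Psi(S)/\eta^2.
\]
Part (c) takes at most $3d_k2^{-L}n_L$ expected bits, and $2^{-L}S\le2\Psi(S)$. The sample count follows because $2^{3L/2}\sqrt{\dmax}\le S$ when $L\ge1$.

\smallskip
For the error probabilities, take $w_{ji}=(C_{21}-H)_{ji}^2$, so that $T_0=x^2\eta^2$. Put
\[
\mathrm{err}=2^L\|(\hat\Gamma_{n_L,S}-C_{21})_{J_L\times I_L}\|_F.
\]
The statistic in (c) differs from $\sqrt{T_L}$ by at most $\mathrm{err}$. The sets are independent of the samples, so Lemma~\ref{lem:thr} gives
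\[
\E\,\mathrm{err}^2=\E\|\hat\Gamma_{n_L,S}-C_{21}\|_F^2\le\eta^2/80.
\]

\smallskip\noindent\emph{Rejection.}
By the maximal inequality, $\max_\ell T_\ell>\eta^2/4$ with probability at most $4x^2$. The same inequality, applied to the martingale $2^\ell(|I_\ell|+|J_\ell|)$, shows that (a) rejects with probability at most $1/40$.

Outside these two events, part (b) runs at most $160\,\dmax$ tests, each on a rectangle with $a\le t_\ell/4$. One of them fires with probability at most $160\,\dmax e^{-q/4}\le1/40$. Part (c) can then reject only if $\mathrm{err}>\eta/2$, which has probability at most $1/20$. These probabilities sum to at most $\frac1{10}+4x^2$.

\smallskip\noindent\emph{Acceptance.}
We may assume $x\ge4$. Apply Lemma~\ref{lem:mart} with $\delta=x\eta^2$. Outside an event of probability $32/x$, one of two cases holds.

In the first case, $R_\ell>x\eta^2$ for some $\ell<L$. Some row or column of $J_\ell\times I_\ell$ then has $a>xt_\ell$, and it can be chosen without looking at the samples. Either (a) rejects, or the test on this rectangle fails to fire with probability at most $2/x$.

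In the second case, $T_L\ge x^2\eta^2/2$. Acceptance then requires $\mathrm{err}\ge(x/\sqrt2-1)\eta\ge x\eta/4$, which has probability at most $1/x$. The total is at most $35/x$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Regard all estimates $H_j$ and all votes as defined, whether or not the server reaches them. The $H_j$ are independent of each other and of the certificates. Put $x_j=\|C_{21}-H_j\|_F/\eta$. By Lemma~\ref{lem:thr}, the constant in Step~5 can be chosen so that
\begin{equation}\label{eq:stage}
\E\,x_j^2\le1/4000\qquad\text{whenever }|C_{21}|_0\le k_j.
\end{equation}

\paragraph{Distortion.}
Let $P\in\cP_S$, and condition on $H_j$. If $x_j>280$, a union bound over sets of certificates shows that a majority accepts $H_j$ with probability at most
\[
2^{30(j+1)}(35/x_j)^{15(j+1)}=(140/x_j)^{15(j+1)}\le2^{-j}\cdot140/x_j.
\]
Hence $\E[x_j\mathbf 1\{x_j>280,\ H_j\text{ accepted}\}]\le140\cdot2^{-j}$. The output is either an accepted estimate or the last one, and \eqref{eq:stage} applies to the last one. Therefore
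\[
\E\|\hat C_{21}-C_{21}\|_F\le\Big(280+\sum_{j\ge0}140\cdot2^{-j}+1\Big)\eta<\eps.
\]

\paragraph{Communication.}
Let $P\in\cP_s$ and $j_*=\lceil\log_2s\rceil$. Call $H_j$ \emph{good} if $x_j^2\le1/40$. For $j\ge j_*$, it is good with probability at least $0.99$, by \eqref{eq:stage}. Each certificate rejects a good $H_j$ with probability at most $1/5$. By Hoeffding's inequality, a good $H_j$ fails its vote with probability at most $e^{-5.4(j+1)}\le100^{-j-1}$.

Suppose that the server reaches stage $j_*+g$, where $g\ge1$, and consider the preceding $\lceil g/2\rceil$ stages. Either none of their estimates is good, or a good one failed its vote. The probability of reaching this stage is therefore at most
\[
100^{-\lceil g/2\rceil}+\sum_{j\ge\lfloor g/2\rfloor}100^{-j-1}\le2\cdot10^{-g}.
\]
The length of stage $j$ is independent of the event that it is reached. By Lemma~\ref{lem:cert}, its expectation is $O([\Phi(k_j)+\Psi(S)\log(2D)]/\eta^2)$ bits per feature. Also $\sum_{j\le j_*}\Phi(k_j)\lesssim\Phi(s)$ and $\Phi(k_{j_*+g})\le2^{g+1}\Phi(s)$. Summing over the stages gives
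\[
\mathrm{cost}(P)\lesssim\frac{\Phi(s)+(j_*+1)\Psi(S)\log(2D)}{\eta^2}.
\]
There are $O(\log(2S))$ stages, and each uses $O(S\log(2D)/\eta^2)$ samples. This proves (i).

\paragraph{The remaining claims.}
For (ii), send only the batch of complete samples from the last stage, and use \eqref{eq:stage}.

For (iii), apply one certificate to $H=0$. Cut each message off at $20$ times the bound on its expected length, and reject if either is incomplete. If $C_{21}=0$, the rejection probability is at most $\frac1{10}+\frac2{20}<\frac13$. If $\|C_{21}\|_F\ge\eps$, the acceptance probability is at most $35/600<\frac13$. \qed

\end{document}
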